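# Quiet pixels: sharp bounds on what DiffEdit's noise contrast certifies for bounded images

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffEdit compares the noise predictions of a diffusion model under two prompts and freezes the pixels on which they nearly agree. We determine what such agreement proves, for exact noise predictors and image distributions supported in a ball of radius $R$. Suppose the predictions differ on a background of $k$ pixels by at most $\eta\le 1/10$ in mean norm, at all noise levels. Then the source distribution can be turned into the target with a background change of order at most $R\min\{1,k/\log(1/\eta)\}$, whatever the number of foreground pixels. This bound is optimal up to a universal constant, even if the agreement holds at every input. In particular, a contrast of $e^{-k}$ can hide a necessary change of constant size per pixel. We also find the optimal bound when a single noise level $\sigma$ is used, as in DiffEdit. For $\sigma\le R$ it is trivial, even at zero contrast. Finally, we give unbounded three-pixel Gaussian mixtures whose background contrast is identically zero. On them, mask-guided decoding (in continuous time, without classifier-free guidance) stays at total variation distance at least $1/4-o(1)$ from the target for every encoding ratio.

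## 1 Introduction

A local image editor has to decide which pixels it may leave alone. If a user asks to turn a car into a boat, the sky can probably stay, but the road cannot. DiffEdit (Couairon et al., 2022) makes this decision automatically. It evaluates a diffusion model on a noised image under a reference prompt and under the query. Pixels where the two predictions are close are treated as background and are copied from the DDIM encoding of the input.

The theory in that paper concerns editing without a mask. Its Proposition 1 assumes a Lipschitz predictor and bounds the edit distance linearly in a constant $K_2$, the contrast between the two predictions over the *whole* image. Masking relies on a local version of this principle, which raises two questions: (i) if the contrast is small on the background only, how much may the background still need to change? (ii) if it needs no change, does mask-guided decoding produce a correct image?

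We answer the first question up to universal constants, for exact predictors and distributions supported in a ball of radius $R$. An edit counts as correct if its output follows the target distribution. Let the background have $k$ pixels and contrast at most $\eta\le1/10$, and put $L=\log(1/\eta)$.

| Where the contrast is at most $\eta$ | Worst-case necessary background change |
|---|---|
| On average, at one noise level $\sigma\le R$ | $R$ |
| On average, at the best single noise level | $R\min\{1,k\log L/L\}$ |
| On average, on a band of levels $\sigma\asymp R/\sqrt L$ | $R\min\{1,k/L\}$ |
| At every input and every noise level | $R\min\{1,k/L\}$ |

The worst-case guarantee behind DiffEdit's mask can therefore be improved by using a band of noise levels. Testing the background contrast at further levels or inputs brings no further gain. Even the best guarantee beats the trivial order $R$ only when the contrast is exponentially small in $k$.

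The answer to the second question is negative, at least for unbounded data and decoding without classifier-free guidance. In our example the two predictors agree exactly on the background, at all inputs and noise levels. Weak encoding fails to perform the edit. Strong encoding produces a foreground that contradicts the background about a quarter of the time.

## 2 Related work

**Masks from prediction differences.** RePaint (Lugmayr et al., 2022) takes a mask as input, whereas DiffEdit and LEDITS++ (Brack et al., 2024) infer one. Kong et al. (2024) integrate the squared contrast over noise levels to attribute information to pixels. For linear models, Haufe et al. (2014) showed that discriminative weights need not indicate which coordinates carry the signal. The elementary zero-contrast example in our Proposition 2 is an instance of their observation.

**Theory of local editing.** The closest structural result is due to Bradley et al. (2025). They study prompts that act on independent blocks of pixels, in which case score differences have disjoint supports. They also note that orthogonality of score differences is weaker than this independence. We go in the converse direction, quantitatively and without assuming independence.

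Hu et al. (2026) give upper bounds for editing with a given mask under Lipschitz assumptions. Liu et al. (2026) study which input pixels a denoiser depends on. Chewi et al. (2025, 2026) prove stability of the full DDIM map under global perturbations of the data. Trippe et al. (2023) showed that replacement-based inpainting has an irreducible error. Our Proposition 3 exhibits an error even when the inverted latents are available and the prompt has no effect on the background prediction. We know of no earlier upper or lower bound for question (i).

**Techniques.** Moment matching and its link to Wasserstein distance are standard (Kong and Valiant, 2017; Wu and Yang, 2020). Our smoothing lemma is a Fourier form of the argument of Newman and Shapiro (1964). Complex-analytic extrapolation is used for mixture models by Polyanskiy and Wu (2019). The new steps are a Gaussian integral identity that removes the foreground at no cost in its dimension, and a construction that hides a change of background at all inputs and noise levels at once. Separating scales to obtain a triangular map, as we do in Proposition 3, has a precedent in optimal transport (Carlier et al., 2010).

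## 3 Framework

### 3.1 Background: exact predictors and DDIM

For a distribution $\mu$ on $\mathbb R^d$, let $\mu_\sigma$ be the density of $\mu*\mathcal N(0,\sigma^2I)$. The exact noise predictor and the DDIM equation (Song et al., 2021) are

$$\epsilon_\mu(x,\sigma)=-\sigma\nabla\log\mu_\sigma(x),\qquad \frac{dx}{d\sigma}=\epsilon_\mu(x,\sigma).$$

These are the rescaled coordinates of Couairon et al., with $\sigma=\sqrt{1/\alpha_t-1}$. Multiplying images and noise levels by a common factor leaves the predictions unchanged.

Let $p$ be the source distribution, which corresponds to the reference or empty prompt, and let $q$ be the target distribution. Write $x=(u,v)$, with foreground $u\in\mathbb R^{d-k}$ and background $v\in\mathbb R^k$, where $1\le k<d$. Superscripts $u$ and $v$ select these coordinates.

An *edit* is any coupling of $(U,V)\sim p$ and $(U',V')\sim q$. Every coupling of the background marginals $p_V,q_V$ extends to an edit. The *necessary background change* is therefore

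$$\mathcal B(p,q):=\inf_{\text{edits}}\big(\mathbb E\|V-V'\|^2\big)^{1/2}=W_2(p_V,q_V).$$

### 3.2 Editing with a contrast mask

**Step 1: Measuring the contrast.** The background contrast and its mean size are

$$\Delta(x,\sigma)=\epsilon_q^v(x,\sigma)-\epsilon_p^v(x,\sigma),\qquad K(\sigma)=\mathbb E_{x\sim p_\sigma}\|\Delta(x,\sigma)\|.$$

DiffEdit selects as background the pixels whose contrast is small at one noise level.

**Step 2: Encoding.** The input is drawn from $p$ and follows the DDIM equation of $p$ up to a level $\tau$ set by the encoding ratio. This gives a path $(u_\sigma,v_\sigma)$.

**Step 3: Masked decoding.** Starting from $u'_\tau=u_\tau$, one solves $du'_\sigma/d\sigma=\epsilon_q^u((u'_\sigma,v_\sigma),\sigma)$ down to $\sigma=0$. The output is $(u'_0,v_0)$.

### 3.3 Theoretical analysis

Throughout, $0<\eta\le1/10$ and $L=\log(1/\eta)$. The constants $c_0$ and $C$, and those implicit in $\asymp$ and $\gtrsim$, are positive and universal. All proofs are in Appendix A.

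**Proposition 1 (many noise levels).** *Let $1\le k<d$.*

*(a) Suppose that $p$ and $q$ are supported in the ball of radius $R$, and that $K(\sigma)\le\eta$ whenever $c_0L\le R^2/\sigma^2\le2c_0L$. Then*

$$\mathcal B(p,q)\le CR\min\{1,k/L\}.$$

*(b) There are finitely supported $p,q$ in the ball of radius $\sqrt{2k}$, with $q$ obtained from $p$ by conditioning on a random label, such that*

$$\|\Delta(x,\sigma)\|\le\eta\,\frac{\sqrt k}{\sigma}\,e^{-k/(2\sigma^2)}\le\eta\qquad\text{for all }x\in\mathbb R^d,\ \sigma>0,\tag{1}$$

*while every edit satisfies*

$$\mathbb P\Big(\|V-V'\|\ge\frac{\sqrt k}{900}\min\{1,k/L\}\Big)\ge1-7\eta.\tag{2}$$

*If $d\ge2k$, all pixel values can be taken in $[-1,1]$.*

After rescaling, (b) matches (a) for every $R,k,d$ and $\eta$. For $k\ge3$ and $\eta=e^{-k}$, the root-mean-square change per background pixel must be at least $1/900$, with probability at least $1-7e^{-k}$. Letting $\eta\to0$ in (a) shows that, for bounded data, zero contrast at all levels forces $p_V=q_V$.

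**Proposition 2 (one noise level).** *Fix $\sigma>0$ and $1\le k<d$. Over all $p,q$ supported in the ball of radius $R$ with $K(\sigma)\le\eta$,*

$$\sup\mathcal B(p,q)\asymp R\min\Big\{1,\ \frac R\sigma+\frac kL\log\big(L\max\{1,\sigma/R\}\big)\Big\}.$$

*A change of order $R\min\{1,R/\sigma\}$ can be necessary even when $\Delta(\cdot,\sigma)\equiv0$.*

Up to constants, the best level is $\sigma=RL$, which gives $R\min\{1,k\log L/L\}$. DiffEdit uses noise comparable to the size of one coordinate, while $R$ is about $\sqrt d$ times that size. It thus operates in the range $\sigma\le R$.

We now turn to decoding. Let $J\ge2$, and take independent $G_0\sim\mathcal N(0,1)$, $G\sim\mathcal N(0,I_3)$ and $b\in\{\pm1\}$ with $\mathbb P(b=1)=1/4$. Let $\mu$ be the law of

$$(u_1,u_2,v)=(J^4G_0,\ J^3bG_0,\ Jb)+G.$$

Let $q$ be its image under exchanging $u_1$ and $u_2$, and let $p=(1-J^{-2})\mu+J^{-2}q$ be the unconditional distribution. Call an image *inconsistent* if $u_1u_2v<0$. Under both $p$ and $q$, this has probability tending to zero as $J\to\infty$.

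**Proposition 3 (decoding with an exact mask).** *For this pair, $\Delta\equiv0$ and $\mathcal B(p,q)=0$. Run Steps 2 and 3 with foreground $(u_1,u_2)$ and encoding level $\tau_J$, and let $J\to\infty$.*

*(a) If $\liminf\tau_J/J^4>0$, the output is inconsistent with probability tending to $1/4$. Decoding without the mask instead reverses the sign of the background with probability tending to $1/4$.*

*(b) If $\tau_J/J^4\to0$, the total variation distance between the output law and $q$ tends to $1$.*

*Consequently, the output law of masked decoding is at total variation distance at least $1/4-o(1)$ from $q$, uniformly in the encoding level.*

## 4 A hidden background edit

**Construction.** We describe the pair in Proposition 1(b). Take distributions $\nu_+,\nu_-$ on $[-\frac12,\frac12]^k$ with well-separated supports and equal moments up to a degree of order $k+L$. Let $\chi$ be uniform on the corners $\{\pm1\}^k$, and fix a foreground vector $a$ with $\|a\|^2=k$. Define

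$$\rho_\pm=(1-2\eta)\nu_\pm+\eta\nu_\mp+\eta\chi,\qquad p=\eta\,\delta_{-a}\otimes\rho_-+\eta\,\delta_0\otimes\rho_-+(1-2\eta)\,\delta_a\otimes\rho_+.\tag{3}$$

The query label has probability $1$ when $u=-a$ and probability $\eta^2$ otherwise. The target $q$ is $p$ conditioned on this label, so the typical background changes from $\nu_+$ to $\nu_-$.

At high noise, the matching moments hide this change. The corners keep it hidden at distant inputs, where they dominate the posterior. At low noise, the middle state acts as a buffer. The label distinguishes $-a$ from $0$, and the background distinguishes $0$ from $a$. A background contrast therefore requires posterior weight on both $-a$ and $a$, and the product of these two weights is exponentially small at every input.

**Variants of the mask rule.** Integrating over noise levels does not reveal the change, since (1) gives $\int_0^\infty\sup_x\|\Delta\|^2\,d\sigma/\sigma\le\eta^2/2$. A relative threshold can also be defeated. Append foreground pixels equal to $0$ under the reference prompt and $1$ under the query. Each has contrast $1/\sigma$, while the entire background has contrast at most $\eta\sqrt k/\sigma$.

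**Comparison with the global contrast.** The logarithmic rate is a cost of localization. Suppose instead that $p,q$ lie in the ball of radius $R$ and that $\mathbb E_{p_\sigma}\|\epsilon_q-\epsilon_p\|^2\le\eta^2$ at all levels. We use the identity (Verdú, 2010)

$$\frac{d}{d\sigma}\mathrm{KL}(p_\sigma\|q_\sigma)=-\frac1\sigma\,\mathbb E_{p_\sigma}\|\epsilon_q-\epsilon_p\|^2.$$

The divergence is at most $2\eta^2$ at $\sigma=R/\eta$ by convexity. Hence it is at most $\eta^2(2+\log(\sqrt d/\eta^2))$ at $\sigma=R\eta/\sqrt d$. Pinsker's inequality and a maximal coupling at this level give

$$W_1(p,q)\le2\sigma\sqrt d+2R\,\mathrm{TV}(p_\sigma,q_\sigma)\le CR\eta\sqrt{\log(d/\eta)}.$$

This is nearly linear in $\eta$. By (2), a small background contrast gives no power of $\eta$ at all, even in $W_1$ and for $d=2$.

## 5 Conclusion

For bounded data and exact predictors, we have determined how much a small background contrast limits the necessary background change, at one noise level and at all of them. We have also shown that an exact mask does not make masked decoding correct.

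These are worst-case results, and they do not contradict DiffEdit's performance on natural images. The lower bounds concern certificates based on the size of the background contrast; other uses of the model, such as sampling from the target, can reveal more. Proposition 3 uses unbounded data with widely separated scales, and we do not know whether it has a bounded analogue with exactly zero contrast.

## A Theoretical results

### A.1 Notation and three lemmas

Put $s=\sigma^{-2}$ and $\gamma_s=\mathcal N(0,sI)$. For a compactly supported distribution $\mu$, define

$$Z_\mu(\theta)=\int e^{\theta\cdot x-s\|x\|^2/2}\,d\mu(x),\qquad m_\mu=\nabla\log Z_\mu.$$

The posterior mean $m_\mu$ lies in the convex hull of the support, and $\epsilon_\mu(x,\sigma)=(x-m_\mu(sx))/\sigma$. If $x\sim p_\sigma$, then $sx$ has law $Z_p\,d\gamma_s$. Hence

$$\sigma K(\sigma)=\int\|m_q^v-m_p^v\|\,Z_p\,d\gamma_s.\tag{4}$$

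Norms of functions are taken in $L^r(\gamma_s)$. For distributions $\rho,\rho'$ on the unit ball of $\mathbb R^k$, let $D=Z_\rho-Z_{\rho'}$ and $T_j=\int v^{\otimes j}d(\rho-\rho')$, so that $\|T_j\|\le2$. Expanding the identity $\int e^{\theta\cdot(v+v')-s(\|v\|^2+\|v'\|^2)/2}d\gamma_s=e^{sv\cdot v'}$ gives

$$\|D\|_2^2=\sum_{j\ge0}\frac{s^j}{j!}\|T_j\|^2,\qquad\|\nabla D\|_2^2=\sum_{j\ge0}\frac{s^j}{j!}\|T_{j+1}\|^2.\tag{5}$$

**Lemma 1.** *Let $\rho,\rho'$ be distributions on the unit ball of $\mathbb R^k$ whose characteristic functions differ by at most $\varepsilon$ on $\{\|\xi\|\le\Lambda\}$. Then $W_2(\rho,\rho')\le4\pi k/\Lambda+2e^\Lambda\sqrt\varepsilon$.*

*Proof.* Let $a=\Lambda/\sqrt k$ and $\phi(\xi)=\prod_i\sqrt{2/a}\cos(\pi\xi_i/a)\mathbf 1_{|\xi_i|\le a/2}$. By Plancherel's theorem, $f=(2\pi)^{-k}|\hat\phi|^2$ is a probability density with second moment $\int\|\nabla\phi\|^2d\xi=(\pi k/\Lambda)^2$. Its characteristic function is supported in $[-a,a]^k\subset\{\|\xi\|\le\Lambda\}$. Fourier inversion gives $|(\rho-\rho')*f|\le(a/\pi)^k\varepsilon$.

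The unit ball has volume at most $(2\pi e/k)^{k/2}$. Integrating over the ball of radius $2$ and using Chebyshev's inequality outside it, we get

$$\mathrm{TV}(\rho*f,\rho'*f)\le(3\Lambda/k)^k\varepsilon+(\pi k/\Lambda)^2\le e^{2\Lambda}\varepsilon+(\pi k/\Lambda)^2.$$

Couple the smoothed variables $Y,Y'$ maximally, and draw the unsmoothed variables $V,V'$ conditionally on them. Then $\|V-V'\|\le\|V-Y\|+\|V'-Y'\|+2\cdot\mathbf 1_{Y\ne Y'}$. Taking $L^2$ norms proves the claim. ∎

**Lemma 2.** *For every integer $n\ge1$, there are finitely supported distributions $\nu_\pm$ on $[-\frac12,\frac12]^k$ with equal moments up to degree $2n$, whose supports are at distance at least*

$$h_n=\frac{k^{3/2}}{12(2n+k)}.$$

*Proof.* Take a maximal $h_n$-separated subset of the cube. The balls of radius $h_n$ around its points cover the cube, so its cardinality is at least

$$\Big(\frac{\sqrt k}{h_n\sqrt{2\pi e}}\Big)^k>\Big(\frac{e(2n+k)}k\Big)^k\ge\binom{2n+k}{k}.$$

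It therefore carries a nonzero signed measure that annihilates all polynomials of degree at most $2n$. The positive and negative parts of this measure have equal mass. Normalizing them gives $\nu_\pm$. ∎

**Lemma 3.** *There is a universal $\vartheta\in(0,1)$ with the following property. Let $(I,z_0)$ be $([1,2],0)$ or $([0,1],i)$. If an entire function satisfies $|f|\le M$ on $\{|z|\le3\}$ and $|f|\le\varepsilon M$ on $I$, with $\varepsilon\le1$, then $|f(z_0)|\le\varepsilon^\vartheta M$.*

*Proof.* The two-constants theorem (Ransford, 1995, §4.3) gives $|f(z_0)|\le(\varepsilon M)^\omega M^{1-\omega}$, where $\omega\in(0,1)$ is the harmonic measure of $I$ at $z_0$ in $\{|z|<3\}\setminus I$. Let $\vartheta$ be the smaller of the two values of $\omega$. ∎

### A.2 Proof of Proposition 1(a)

Rescale so that $R=1$. Set $c_0=\vartheta^2/30$ and $\Lambda=c_0L$. Since $\mathcal B\le2$, we may assume $\Lambda\ge1$.

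Take independent $X=(U,V)\sim p$ and $X'=(U',V')\sim q$. For $\xi\in\mathbb R^k$ with $\|\xi\|\le\Lambda$, define the entire function of $s$

$$F(\xi,s)=\mathbb E\big[(V'-V)\,e^{\xi\cdot(V+V')+sX\cdot X'}\big].$$

**Step 1: The contrast controls $F$.** Let $s\in[\Lambda,2\Lambda]$ and $g(\theta)=\exp(\xi\cdot\theta^v/s-\|\xi\|^2/(2s))$. Gaussian integration gives

$$F(\xi,s)=\int(Z_p\nabla_vZ_q-Z_q\nabla_vZ_p)\,g\,d\gamma_s=\int(m_q^v-m_p^v)\,Z_pZ_q\,g\,d\gamma_s.$$

With a further independent $X''\sim q$, it also gives

$$\int Z_pZ_q^2g^2d\gamma_s=\mathbb E\,e^{s(X\cdot X'+X\cdot X''+X'\cdot X'')+2\xi\cdot(V+V'+V'')+\|\xi\|^2/s}\le e^{13\Lambda}.$$

By (4) and $\sigma\le1$, we have $\int\|m_q^v-m_p^v\|^2Z_p\,d\gamma_s\le2\eta$. Cauchy–Schwarz then yields $\|F(\xi,s)\|\le2e^{7\Lambda}\sqrt\eta$.

**Step 2: Removing the foreground.** For complex $|s|\le3\Lambda$, we have $\|F(\xi,s)\|\le2e^{5\Lambda}$. Apply Lemma 3 with $M=2e^{7\Lambda}$ to $z\mapsto w\cdot F(\xi,\Lambda z)$, for each real unit vector $w$. This gives

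$$\|F(\xi,0)\|\le2e^{7\Lambda}\eta^{\vartheta/2}.$$

At $s=0$ the foreground has disappeared. Indeed, with $P(\xi)=\mathbb Ee^{\xi\cdot V}$ and $Q(\xi)=\mathbb Ee^{\xi\cdot V'}$,

$$F(\xi,0)=P\nabla Q-Q\nabla P=P^2\,\nabla(Q/P).$$

We have $P(0)=Q(0)=1$, and $e^{-\Lambda}\le P\le e^\Lambda$ on $\{\|\xi\|\le\Lambda\}$. Integrating along the segment from $0$ to $\xi$ gives

$$|Q(\xi)-P(\xi)|\le2\Lambda e^{10\Lambda}\eta^{\vartheta/2}\le2e^{11\Lambda}\eta^{\vartheta/2}.$$

**Step 3: Passing to characteristic functions.** Apply Lemma 3 to $z\mapsto(Q-P)(z\xi)$, with $I=[0,1]$ and $M=2e^{11\Lambda}$. We obtain

$$|Q(i\xi)-P(i\xi)|\le2e^{11\Lambda}\eta^{\vartheta^2/2}=2e^{-4\Lambda}.$$

Lemma 1 now gives $\mathcal B\le4\pi k/\Lambda+2\sqrt2e^{-\Lambda}\le14k/\Lambda$. ∎

### A.3 Proof of Proposition 1(b)

Use construction (3), with $\nu_\pm$ from Lemma 2 and $n=k+\lceil35L\rceil\le k+36L$. The support lies in the ball of radius $\sqrt{2k}$. If $d\ge2k$, take $a$ with $k$ entries equal to $1$ and the others zero.

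**Step 1: Every edit moves the background.** Under $p$, the background lies in the support of $\nu_+$ with probability at least $(1-2\eta)^2\ge1-4\eta$. Under $q$, the state $u=a$ has probability at most $\eta^2/\eta=\eta$. The background then lies in the support of $\nu_-$ with probability at least $1-3\eta$. So every edit has $\|V-V'\|\ge h_n$ with probability at least $1-7\eta$. Since $2n+k\le3k+72L$, this proves (2).

**Step 2: A formula for the contrast.** Fix any input $x=(u,v)$ and any $\sigma>0$. Put $S=k/\sigma^2$ and $\theta=sv$. Write $Z_\pm$ and $m_\pm$ for $Z_{\rho_\pm}(\theta)$ and $m_{\rho_\pm}(\theta)$.

Let $w_{-1},w_0,w_1$ be the posterior probabilities under $p$ of the states $-a,0,a$. Under $q$, the posterior probability of $a$ is

$$w_1'=\frac{\eta^2w_1}{\eta^2+(1-\eta^2)w_{-1}}.$$

The first two states have the same background law, so

$$\sigma\Delta(x,\sigma)=(w_1-w_1')(m_+-m_-),\qquad0\le w_1-w_1'\le\min\{1,\eta^{-2}w_1w_{-1}\}.$$

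**Step 3: The buffer state.** Since $\rho_+\le\rho_-/\eta$ and $\|u-a\|^2+\|u+a\|^2-2\|u\|^2=2k$,

$$w_1w_{-1}\le\frac{w_1w_{-1}}{w_0^2}=\frac{1-2\eta}{\eta}\,e^{-S}\,\frac{Z_+}{Z_-}\le\eta^{-2}e^{-S}.$$

Together with $\|m_+-m_-\|\le2\sqrt k$, this gives

$$\sigma\|\Delta\|\le2\sqrt k\,\eta^{-4}e^{-S}.\tag{6}$$

**Step 4: Moments and corners.** Let $H(y)=\theta\cdot y-s\|y\|^2/2$. Because $\rho_+-\rho_-=(1-3\eta)(\nu_+-\nu_-)$,

$$(m_+-m_-)Z_-=(1-3\eta)\int(y-m_+)\,e^{H(y)}\,d(\nu_+-\nu_-)(y).$$

Expand $e^H=\sum_jH^j/j!$. The terms with $j<n$ contribute polynomials of degree less than $2n$, which integrate to zero.

On $[-\frac12,\frac12]^k$ we have $|H|\le\|\theta\|_1/2+S/8$, where $\|\theta\|_1=\sum_i|\theta_i|$. Also $\sum_{j\ge n}|H|^j/j!\le2^{-n}e^{2|H|}$. Therefore

$$\|m_+-m_-\|\,Z_-\le4\sqrt k\,2^{-n}e^{\|\theta\|_1+S/4}.$$

The corner whose signs agree with $\theta$ gives $Z_-\ge\eta2^{-k}e^{\|\theta\|_1-S/2}$. The dependence on the input cancels, leaving

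$$\sigma\|\Delta\|\le4\sqrt k\,\eta^{-1}2^{k-n}e^{S}.\tag{7}$$

**Step 5: Combining the bounds.** The geometric mean of (6) and (7), with weights $3/4$ and $1/4$, gives

$$\sigma\|\Delta\|\le4\sqrt k\,\eta^{-4}2^{(k-n)/4}e^{-S/2}.$$

Since $n-k\ge35L\ge4\log_2(4\eta^{-5})$, the right side is at most $\eta\sqrt k\,e^{-S/2}$. This is (1). ∎

### A.4 Proof of Proposition 2

Rescale so that $R=1$. For $\sigma\ge1$, write $N=L/\log(L\sigma)$.

**Step 1: A lower bound at zero contrast.** Use one foreground coordinate and one background coordinate, and set the others to zero. Let $x_0=(\frac14,\frac12)$ and $a=(\frac14,0)$. Let $p$ be uniform on $\{\pm x_0\}$, and let $q$ give the points $a\pm x_0$ weights proportional to $e^{\pm s/16}$.

Completing the square shows that $q_\sigma(x)\propto e^{sa\cdot x}p_\sigma(x)$, so $\Delta(\cdot,\sigma)\equiv0$. On the other hand,

$$\mathcal B^2=\tfrac12\tanh(s/16)\gtrsim\min\{1,\sigma^{-2}\}.$$

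Since $\mathcal B\le2$ always holds, this settles the case $\sigma\le1$. From now on $\sigma\ge1$.

**Step 2: A lower bound from moments.** Let $n=\lceil8N\rceil$. Scale the distributions of Lemma 2 by $1/\sqrt k$, and take $p=\delta_0\otimes\nu_+$ and $q=\delta_0\otimes\nu_-$. Then $\mathcal B\ge h_n/\sqrt k\gtrsim\min\{1,k/N\}$.

With $D=Z_{\nu_+}-Z_{\nu_-}$, we have $(m_{\nu_+}-m_{\nu_-})Z_{\nu_+}=\nabla D-m_{\nu_-}D$. By (4), (5) and $(2n)!\ge n^n$,

$$K(\sigma)\le\|\nabla D\|_2+\|D\|_2\le4\Big(\sum_{j\ge2n}\frac{s^j}{j!}\Big)^{1/2}\le7(\sigma^2\sqrt n)^{-n}.$$

The inequality $\log y\le\sqrt y$ gives $n\ge\sqrt{L/\sigma}$, so $\sigma^2\sqrt n\ge(L\sigma)^{1/4}$. Hence $K(\sigma)\le7e^{-2L}\le\eta$. Steps 1 and 2 together prove the lower bound.

**Step 3: Reweighting the source.** For the upper bound, suppose $K(\sigma)\le\eta$. We may assume that $N$ exceeds a large universal constant, since otherwise $\mathcal B\le2$ suffices. Then $L$ is large, $N\le L$, and $\varepsilon:=\sigma\eta\le e^{-L/2}$.

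For $r\ge1$ or $r\le0$, Jensen's inequality gives $\int Z_\mu^r\,d\gamma_s\le e^{(r^2-r)/2}$ for every $\mu$ on the unit ball. So every fixed product of integer powers of $Z_p$ and $Z_q$ has a universally bounded integral.

Let $g=Z_q/Z_p$, and let $\bar g(\theta^u)$ be its average over $\theta^v$. We have $\nabla g=g(m_q-m_p)$. The Gaussian Poincaré inequality, Cauchy–Schwarz and (4) give

$$\|g-\bar g\|_2^2\le\int\|\nabla_vg\|^2d\gamma_s\le(8\varepsilon)^{1/2}\Big(\int\frac{g^4}{Z_p}\,d\gamma_s\Big)^{1/2}\le C\sqrt\varepsilon,$$

$$\operatorname{Var}\bar g\le\operatorname{Var}g\le4s\|g\|_2^2\le Cs.$$

In particular,

$$\|Z_q-\bar gZ_p\|_1\le\|Z_p\|_2\,\|g-\bar g\|_2\le C\varepsilon^{1/4}.\tag{8}$$

Define $\psi(u)=\int\bar g(\theta^u)e^{\theta^u\cdot u-s\|u\|^2/2}d\gamma_s>0$. The difference $\psi(u)-\psi(0)$ is the covariance of the two factors. For $\|u\|\le1$ it is therefore at most $\sqrt{Cs(e^s-1)}\le Cs$ in absolute value. By (8), $\mathbb E_p\psi=\int\bar gZ_p\,d\gamma_s$ is within $C\varepsilon^{1/4}\le1/2$ of $1$.

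Let $\tilde p=\psi p/\mathbb E_p\psi$. Then $\mathrm{TV}(p,\tilde p)\le Cs$, and so

$$W_2(p_V,\tilde p_V)\le C/\sigma.\tag{9}$$

Integrating out $\theta^u$ in (8) shows that $D=Z_{q_V}-Z_{\tilde p_V}$ satisfies $\|D\|_1\le C\varepsilon^{1/4}$. Since $\|D\|_2^2\le\|D\|_1^{1/2}\|D\|_3^{3/2}$, we get $\|D\|_2\le Ce^{-L/32}$.

**Step 4: Comparing moments.** By (5), the moment differences of $q_V$ and $\tilde p_V$ satisfy

$$\|T_j\|\le\min\{2,\ Ce^{-L/32}\sigma^j\sqrt{j!}\}.$$

Let $\Lambda=N/300\in[1,L]$. On $\{\|\xi\|\le\Lambda\}$, the two characteristic functions differ by at most $\sum_j\Lambda^j\|T_j\|/j!$. Splitting this sum at $j=6\Lambda$ bounds it by

$$Ce^{-L/32}(\sigma L)^{6\Lambda}+2e^{-6\Lambda}e^{e\Lambda}\le Ce^{-L/32+L/50}+2e^{-3\Lambda}\le Ce^{-3\Lambda}.$$

Lemma 1 gives $W_2(\tilde p_V,q_V)\le Ck/N$. Adding (9) completes the proof. ∎

### A.5 Proof of Proposition 3

Put $A=J^4$, $B=J^3$, $\Gamma=A^2+B^2$, $t=1+\sigma^2$ and $T=1+\tau_J^2$.

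**Step 1: The contrast vanishes.** Summing the two Gaussian components of $\mu_\sigma$ gives

$$\mu_\sigma(x)\propto\exp\Big(-\frac{\|x\|^2}{2t}+\frac{A^2u_1^2+B^2u_2^2}{2t(\Gamma+t)}\Big)\cosh\ell,\qquad\ell=\ell_0+\frac{ABu_1u_2}{t(\Gamma+t)}+\frac{Jv}t,$$

where $\ell_0=-\frac12\log3$. The function $\ell$ is symmetric in $u_1,u_2$. Therefore

$$\frac{q_\sigma}{\mu_\sigma}=\exp\frac{(A^2-B^2)(u_2^2-u_1^2)}{2t(\Gamma+t)}.$$

This ratio does not depend on $v$, so $\Delta\equiv0$. The background marginals coincide by construction. The formula also shows that the posterior weight $\omega$ of the component $q$ in $p$ satisfies $\omega\le2J^{-2}e^{u_2^2/(2t)}$.

**Step 2: Rescaling the flow.** Use the time $r=B/\sqrt t$, which increases from $r_0=B/\sqrt T$ to $B$ during decoding. The DDIM equation of $p$ becomes $dx/dr=(t^{3/2}/B)\nabla\log p_\sigma$. Set

$$y=\frac{u_1}{\sqrt{\Gamma+t}},\qquad z=\frac{u_2}{\sqrt t},\qquad\zeta=\frac v{\sqrt t},\qquad\kappa=\frac A{\sqrt{\Gamma+t}}.$$

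Then $\ell=\ell_0+r(\kappa yz+J^{-2}\zeta)$, and differentiation in $r$ gives

$$\dot y=-\beta y+\frac{\kappa t}{\Gamma+t}\,z\tanh\ell,\qquad\dot z=\beta z+\kappa y\tanh\ell,\qquad\dot\zeta=J^{-2}\tanh\ell,\tag{10}$$

where

$$0\le\beta=\frac{(B^2+(A^2-B^2)\omega)\sqrt t}{B(\Gamma+t)}\le\frac{1+e^{z^2/2}}J.$$

The decoder for $q$ obeys the same system with $u_1,u_2$ exchanged and $\omega=0$. In masked decoding, $\zeta$ is taken from the source trajectory. In all cases $|\zeta|\le|\zeta(r_0)|+J$.

**Step 3: The sign selected by the flow.** Let $\Phi$ be the standard normal distribution function and $c=\Phi^{-1}(3/4)>0$. Suppose that as $J\to\infty$, we have $r_0\to0$, $\zeta(r_0)$ stays bounded, and $(y,z)(r_0)\to(y_0,z_0)$, with $y_0\ne0$ and $\operatorname{sgn}(y_0)z_0\ne c$. Put

$$b_*=\operatorname{sgn}\big(\operatorname{sgn}(y_0)z_0-c\big).$$

We claim that the final image has $\operatorname{sgn}(u_1u_2)=b_*$ for large $J$. If the trajectory is unmasked, we also claim that $v/J\to b_*$.

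For each fixed $r>0$, we have $t/\Gamma\to0$ and $\kappa\to1$. Moreover $J^{-2}\zeta\to0$ uniformly, and $\beta\to0$ uniformly for bounded $z$. On bounded sets of $(r,y,z)$, the first two equations of (10) thus differ from

$$\dot y=0,\qquad\dot z=y\tanh(\ell_0+ryz)\tag{11}$$

by at most a uniformly bounded function of $r$ that tends to zero pointwise. Dominated convergence and Grönwall's inequality give convergence to the solution of (11), uniformly on bounded intervals.

Changing both signs if necessary, assume $y_0>0$. Differentiation shows that (11) conserves

$$\tfrac14\Phi(z-ry)+\tfrac34\Phi(z+ry)=\Phi(z_0).$$

If $z_0>c$, then $\Phi(z-ry)\ge4\Phi(z_0)-3>0$, so $z\to+\infty$. If $z_0<c$, then $\Phi(z+ry)\le\frac43\Phi(z_0)<1$, so $z\to-\infty$.

We can therefore fix $r_1\ge1$ such that, for all large $J$, the solution of (10) has $b_*\kappa yz>3$ at $r_1$, and $J^{-2}|\zeta|\le1$ throughout. As long as $b_*\kappa yz\ge3$ and $r\ge r_1$, we have $b_*\ell\ge2r-1\ge r$. By (10),

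$$\frac{d(yz)}{dr}=\kappa\Big(y^2+\frac t{\Gamma+t}z^2\Big)\tanh\ell,$$

which then has sign $b_*$. Since $\kappa$ increases with $r$, both inequalities persist up to $r=B$. This proves the first claim. For an unmasked trajectory, the final background satisfies

$$\frac vJ=\frac{\zeta(r_0)}J+\frac1B\int_{r_0}^B\tanh\ell\,dr\longrightarrow b_*,$$

which proves the second.

**Step 4: Proof of (a).** The DDIM field is smooth with linear growth, so the encoder is a diffeomorphism that sends $p$ to $p_{\tau_J}$. We may thus draw the latent first and recover the source by decoding with $p$. At a cost of $J^{-2}$ in total variation, take the latent to be $(AG_0,BbG_0,Jb)+\sqrt T\,G$.

It suffices to consider subsequences along which $\sqrt{T/(\Gamma+T)}\to\lambda\in(0,1]$. Then $r_0\to0$ and $\zeta(r_0)\to G_3$. Define the independent standard normal variables $g_1=\sqrt{1-\lambda^2}\,G_0+\lambda G_1$ and $g_2=G_2$. The initial value of $(y,z)$ converges almost surely to $(g_1,g_2)$ for the source, and to $(\lambda g_2,g_1/\lambda)$ for the target decoder.

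By Step 3, the source background eventually has sign $b_1$, and the product $u_1u_2$ of the output eventually has sign $b_2$, where

$$b_1=1\iff\operatorname{sgn}(g_1)g_2>c,\qquad b_2=1\iff\operatorname{sgn}(g_2)g_1>\lambda c.$$

These events have probabilities $1/4$ and $w=1-\Phi(\lambda c)$. Both hold exactly when $g_1g_2>0$, $|g_2|>c$ and $|g_1|>\lambda c$, which has probability $\frac12\cdot\frac12\cdot2w=w/2$. Hence, for every $\lambda$,

$$\mathbb P(b_1\ne b_2)=\tfrac14+w-2\cdot\tfrac w2=\tfrac14.$$

Masked decoding keeps the source background, so its output is eventually inconsistent exactly when $b_1\ne b_2$. Unmasked decoding produces a background of sign $b_2$, so it reverses the sign on the same event.

**Step 5: Proof of (b).** Represent the latent as in Step 4. Whatever the background path, the target decoder satisfies

$$\frac{du}{dt}=\frac1{2t}\Big(u-\frac{\Sigma u}{\Gamma+t}\Big),\qquad\Sigma=\begin{pmatrix}B^2&AB\tanh\ell\\AB\tanh\ell&A^2\end{pmatrix}\preceq\Gamma I.$$

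So $\|u\|/\sqrt{\Gamma+t}$ is nondecreasing in $t$. It is at most its value $M_J$ at $t=T$, which is bounded in probability.

Apply the first equation of (10) with $y=u_2/\sqrt{\Gamma+t}$ and $z=u_1/\sqrt t$. Since $\beta\ge0$,

$$|y(B)|\le|y(r_0)|+M_J\int_1^\infty\frac{AB\,dt}{2t(\Gamma+t)}\le|y(r_0)|+M_J\frac{\log(1+\Gamma)}{2J}.$$

If $\tau_J/J^4\to0$, then $y(r_0)\to0$. The second output pixel divided by $J^4$ therefore tends to zero in probability. Under $q$, the same ratio converges in law to $\mathcal N(0,1)$. This proves (b).

Every sequence of encoding levels has a subsequence covered by (a) or (b), which gives the final assertion. ∎
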